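\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\def\col{\!:\!}
\def\Tm{\mathit{Tm}}
\def\Fm{\mathit{Fm}}
\def\CS{\mathit{CS}}
\def\Inst{\mathit{Inst}}
\def\hd{\mathit{hd}}
\def\bd{\mathit{bd}}
\def\Lg{{\sf L}}
\def\LP{{\sf LP}}
\def\tk{{\bf k}}
\def\ts{{\bf s}}
\def\ti{{\bf i}}
\def\ta{{\bf a}}
\def\tr{{\bf r}}
\def\td{{\bf d}}

\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{defin}[theo]{Definition}

\def\proof{\par\smallskip\noindent {\it Proof. }}
\def\qed{\hfill$\lhd$\par\medskip}

\title{On the non-axiomatizability of exact models and the undecidability of
admissibility for the Logic of Proofs with a constant for each axiom scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
V.~Krupski proved that sharp injective justification models have a decidable logic. We
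study sharp models whose constants denote axiom schemes. Such a model is called exact if
every constant and every operation justifies only what the logic requires of it. For
${\sf JT}$ and the Logic of Proofs $\LP$, with a schematic constant specification that
gives each axiom scheme its own constant, we prove that validity in exact models is
$\Pi^1_1$-complete. So it has no recursive axiomatization. For such specifications, if
they are axiomatically appropriate, the same construction shows that unifiability and
admissibility of rules are undecidable in the usual calculi ${\sf JT}$, ${\sf J4}$,
${\sf JD4}$ and $\LP$. The classical part of the logic may be any finite set of axiom
schemes. For one particular choice of it, both results also hold for $\LP$ with the
total constant specification.
\end{abstract}

\section{Introduction}
In a basic model of justification logic a term $t$ denotes a set of formulas $t^*$, and
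$t\col F$ is true when $F\in t^*$. The axioms bound these sets only from below, so a
term may justify formulas that have nothing to do with the argument it records. For
epistemic applications Artemov \cite{Art17} singled out {\em sharp} models, in which
$$
(s\cdot t)^*=s^*\rhd t^*=\{G\mid F\to G\in s^* \mbox{ and } F\in t^* \mbox{ for some }F\}.
$$
He asked for an axiomatization of the sharp models that are also {\em injective} (each
term justifies at most one formula), and for the complexity of the new logics that arise
from his models. Krupski \cite{Kru17} found a decidable axiomatization for sharp
injective models of the base system ${\sf J}^-$; see also \cite{Kru20}. In this paper we
consider the problem for the logics of knowledge and proof, ${\sf JT}$ and $\LP$. Two
further requirements appear there.

Exactness. In these logics a constant usually stands for an axiom scheme, and then a
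model cannot be injective. What remains of injectivity is that the constant justifies
the axioms assigned to it and nothing else. We call a sharp model {\em exact} when this
holds and the operations $+$ and $!$, if present, are also free of extra conclusions. In
an exact model $t\col F$ says precisely that $F$ has a derivation of the form $t$ from
the premises supplied by the variables.

Factivity. Every justified formula is true. Artemov's model of Russell's Prime Minister
example \cite{Art17} meets both requirements, with a separate constant for each instance
of an axiom.

Can factive exact models be axiomatized when constants stand for schemes? We show that
they cannot. Suppose that the constant specification is schematic and that each axiom
scheme has a constant which justifies just its instances, as in the schematically
injective specifications of \cite{Mil,BK}. Then validity in factive exact models is
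$\Pi^1_1$-complete, even if every variable justifies at most one formula. For models
with finitely many premises it is $\Pi^0_1$-complete (Theorem \ref{MAIN}). If we give up
factivity, or sharpness, or keep sharpness as the only exactness condition, an
axiomatization exists (Section \ref{WEAK}). Negative results were obtained earlier for
languages with quantifiers over proofs \cite{Yav} and for non-schematic specifications
\cite{Kuz05}. Neither is used here.

The result has a consequence for the usual calculi, because the provable justification
assertions form a factive exact model. For specifications as above that are
axiomatically appropriate, unifiability and admissibility of rules in ${\sf JT}$,
${\sf J4}$, ${\sf JD4}$ and $\LP$ are undecidable (Theorem \ref{UNIF} and Corollary
\ref{ADM}). In fact there is a fixed closed term $\td$ for which one cannot decide,
given $G$, whether $[\td\cdot t]\col G$ is provable for some $t$. In contrast,
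derivability in $\LP$ is decidable \cite{Mkr,Kuz00}, and so is admissibility in its
modal counterpart ${\sf S4}$ \cite{Ryb}. Undecidability of unification is known for
${\sf K}$ and ${\sf K4}$ with the universal modality \cite{WZ} and has recently been
reported for ${\sf K}$ \cite{Paw}.

Our theorems also cover $\LP$ with the total specification, over one particular
axiomatization of classical logic. The total specification over an arbitrary
axiomatization is left open.

The proof makes sharpness and factivity work in turn. If $[\td\cdot t]\col G$ is true,
then sharpness gives a formula $F\in t^*$ with $F\to G\in\td^*$, and factivity makes $F$
true. We arrange that $F$ must contain a new assertion $[\td\cdot t']\col G'$, where $G'$
codes the configuration of a machine that follows the one coded by $G$. This needs a
term $\td$ whose value is exactly a prescribed scheme. We obtain it by extending
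Hindley's converse principal type theorem \cite{Hin} to schemes that contain
justification terms. The scheme has a variable for a term, and self-reference comes from
substituting $\td$ for this variable.

\section{Preliminaries}
\subsection{Justification logics (cf. \cite{Art01,Art08})}
Fix countably infinite sets of propositional {\em letters} $p,q,\ldots$, justification
{\em variables} $x,y,\ldots$ and {\em constants} $c,\ldots$ Terms and formulas are given by
$$
t::= x\mid c\mid t\cdot t\mid t+t\mid\; !t,\qquad F::=\bot\mid p\mid F\to F\mid t\col F .
$$
Other connectives are abbreviations, products associate to the left, and $\Fm$ is the
set of formulas. A term without variables is {\em closed}. A formula $B=t\col F$ is an
{\em assertion}, with {\em head} $\hd(B)=t$ and {\em body} $\bd(B)=F$. A
{\em substitution} replaces letters by formulas and variables by terms. The set of
substitution instances of $A$ is denoted by $\Inst(A)$. We use the following axiom
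schemes.
\begin{description}
\item[(A0)] a {\em classical base}: finitely many tautologies in $\to,\bot$ that
axiomatize classical logic with Modus ponens,
\item[(App)] $x\col(p\to q)\to(y\col p\to[x\cdot y]\col q)$,
\item[(Sum)] $x\col p\to[x+y]\col p$, \quad $y\col p\to[x+y]\col p$,
\item[(jD)] $x\col\bot\to\bot$,
\item[(jT)] $x\col p\to p$,
\item[(j4)] $x\col p\to\; !x\col(x\col p)$.
\end{description}
The {\em axioms} of a logic $\Lg$ are the instances of (A0), (App) and some of the other
schemes. Its language has $+$ only if (Sum) is chosen, and $!$ only if (j4) is chosen.
The logics ${\sf JT}$, ${\sf J4}$, ${\sf JD4}$ and $\LP={\sf JT4}$ have (Sum) and the
schemes indicated by their names.

A logic also has a {\em constant specification} $\CS$. This is a set of formulas
$c\col F$ in which $F$ is an axiom or again a member of $\CS$. Theorems of $\Lg$ are
derived from the axioms and $\CS$ by Modus ponens. Put $\CS(c)=\{F\mid c\col F\in\CS\}$.
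{\em Throughout the paper $\CS$ is schematic}: each $\CS(c)$ is a finite union of sets
$\Inst(A)$, and the list of these $A$ is computable from $c$. Thus the set of theorems
is recursively enumerable (r.e.) and closed under substitution. The {\em total}
specification for $\LP$ consists of all $c\col A$ where $A$ is an axiom.

$\CS$ is {\em axiomatically appropriate} if every axiom belongs to some $\CS(c)$ and, in
the absence of (j4), so does every member of $\CS$. In this case induction on
derivations gives the usual {\em internalization} property: if $\Lg\vdash F$, then
$\Lg\vdash t\col F$ for some closed $t$.

\subsection{Exact models}
A {\em basic model} assigns truth values to letters and a set $t^*\subseteq\Fm$ to each
term. Truth is classical for $\to,\bot$, and $t\col F$ is true iff $F\in t^*$. It is a
{\em model of $\Lg$} if all theorems of $\Lg$ are true. It is {\em factive} if all
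members of all sets $t^*$ are true.

\begin{defin}\rm
A basic model is {\em exact} if for all constants $c$ and terms $s,t$
$$
c^*=\CS(c),\qquad (s\cdot t)^*=s^*\rhd t^*,
$$
$$
(s+t)^*=s^*\cup t^*,\qquad (!t)^*=\{t\col F\mid F\in t^*\}.
$$
Its {\em premises} are the true assertions $x\col F$ whose head is a variable.
\end{defin}

Any set of premises and any valuation of letters determine a unique exact model. A
closed term $t$ has the same value in all exact models, which we denote by $|t|$.

To check factivity we use Mkrtychev's truth relation $\Vdash$ \cite{Mkr}. It is defined
like truth, except that $\Vdash t\col F$ iff $F\in t^*$ and $\Vdash F$.

\begin{lem}\label{FACT}
An exact model is factive iff $\Vdash F$ for every premise $x\col F$. Every factive
exact model is a model of $\Lg$.
\end{lem}
\proof In an exact model $\Vdash A$ holds for every axiom $A$, by inspection. It then
holds for every member of $\CS$, by induction on its length. In a factive model $\Vdash$
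coincides with truth, by induction on formulas. This gives the second claim and the
``only if'' part of the first.

Suppose that $\Vdash F$ for every premise $x\col F$. Then $F\in t^*$ implies $\Vdash F$,
by induction on $t$. Variables and constants have been dealt with, products use Modus
ponens, and sums are immediate. A member $s\col G$ of $(!s)^*$ has $G\in s^*$, so
$\Vdash G$ and $\Vdash s\col G$. Consequently $\Vdash t\col F$ iff $F\in t^*$. So
$\Vdash$ coincides with truth, and the model is factive. \qed

In particular, when $\Lg$ has (jT), its exact models are just the factive exact models.
Let $M_0$ be the exact model with no premises and all letters false. For $\LP$ the next
lemma is due to N.~Krupski \cite{NKru}.

\begin{lem}\label{MZERO}
$M_0$ is a factive model of $\Lg$, and $t\col F$ is true in $M_0$ iff
$\Lg\vdash t\col F$. Hence $|t|=\{F\mid\Lg\vdash t\col F\}$ for closed $t$.
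\end{lem}
\proof Lemma \ref{FACT} gives the first claim, so provable assertions are true. True
assertions are provable by induction on $t$, using $\CS$, (App), (Sum) and (j4). \qed

Membership in $t^*$ can be expressed by syntactic unification. A {\em shape} for
$t\col F$ is obtained from the syntax tree of $t$ by keeping one summand of each sum and
choosing, at each remaining leaf that is a constant $c$, one of the schemes of $\CS(c)$.
Attach an unknown formula $X_o$ to each remaining node $o$. Writing $o',o''$ for the
children of $o$, impose the equations
$$
\begin{array}{ll}
X_{o'}=X_{o''}\to X_o \mbox{ at a product},\quad & X_o=X_{o'}\mbox{ at a sum},\\
X_o=s\col X_{o'}\mbox{ at an occurrence of }!s,\quad & X_o=F\mbox{ at the root}.
\end{array}
$$
At a constant, equate $X_o$ with a copy of the chosen scheme in fresh unknowns of the
two sorts. Letters and variables of $t\col F$ are not unknowns.

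\begin{lem}\label{SHAPE}
In an exact model, $F\in t^*$ iff the equations of some shape for $t\col F$ have a
solution with $X_o\in x^*$ at every leaf $o$ that is a variable $x$. For a finite set of
premises this is decidable, uniformly in that set.
\end{lem}
\proof The first claim follows by induction on $t$. For the second, try all shapes and
all choices of premises at the leaves, and use the unification algorithm. \qed

\section{Terms with prescribed values}
\subsection{Recognizable relations}
Let $K=p\to(q\to p)$ and $S=(p\to(q\to r))\to((p\to q)\to(p\to r))$. In this subsection
we assume that there are closed terms $\tk,\ts$ with $|\tk|=\Inst(K)$ and
$|\ts|=\Inst(S)$. For all $U,V\subseteq\Fm$ we have
\begin{equation}\label{KS}
\begin{array}{rcl}
|\tk|\rhd U&=&\{C\to D\mid C\in\Fm,\ D\in U\},\\[2pt]
(|\ts|\rhd U)\rhd V&=&\{C\to D\mid \exists E\;(C\to(E\to D)\in U,\ C\to E\in V)\}.
\end{array}
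\end{equation}
So the term $\ti=\ts\cdot\tk\cdot\tk$ has the value $|\ti|=\{C\to C\mid C\in\Fm\}$.

Call a term {\em applicative} if it is built by $\cdot$ from variables and closed terms.
If the variables of such a term $N$ are among $x_1,\ldots,x_n$, let $N[B_1,\ldots,B_n]$
be its value in an exact model with $x_i^*=\{B_i\}$. A relation $R\subseteq\Fm^n$ is
{\em recognizable} if there is an applicative $N$ such that $R(\bar B)$ holds iff
$N[\bar B]\ne\emptyset$.

\begin{lem}\label{REC}
\begin{enumerate}
\item Recognizable relations are closed under conjunction, existential quantification,
and permuting, identifying and adding arguments.
\item The relations $B=B'$, \ $B=(B'\to B'')$, and $B\in|t|$ for a closed $t$, are
recognizable.
\item If $t$ is closed and $U\subseteq|t|$ is recognizable, then $U=|t'|$ for some
closed $t'$.
\end{enumerate}
\end{lem}
\proof Use the bracket abstraction of combinatory logic. Put $\lambda x.x=\ti$, put
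$\lambda x.N=\tk\cdot N$ if $x$ does not occur in $N$, and put
$\lambda x.(N\cdot N')=\ts\cdot(\lambda x.N)\cdot(\lambda x.N')$ otherwise. By
(\ref{KS}) and induction on $N$,
\begin{equation}\label{ABS}
(\lambda x.N)[\bar B]=\{C\to D\mid D\in N[\bar B,C]\},
\end{equation}
where $C$ is the formula assigned to $x$.

1. The value of $\tk\cdot N\cdot N'$ is that of $N$ if the value of $N'$ is nonempty,
and it is empty otherwise. This gives conjunction. By (\ref{ABS}), abstraction gives
existential quantification. The other operations amount to changing variables.

2. For applicative $N$ the relation $B\in N[\bar B]$ is recognizable. Indeed, it holds
iff there is a formula $Z$ such that $\{Z\}\rhd\{B\}$ and $\{Z\}\rhd N[\bar B]$ are both
nonempty. All three relations are of this kind, since $B=(B'\to B'')$ iff
$B''\in\{B\}\rhd\{B'\}$.

3. Let $N$, with the variable $x$, recognize $U$. By (\ref{ABS}) the closed term
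$e=\lambda x.(\tk\cdot x\cdot N)$ has the value $\{C\to C\mid C\in U\}$. Take
$t'=e\cdot t$. \qed

\subsection{Separating logics}
\begin{defin}\rm
A logic is {\em separating} if there are closed terms $\tk,\ts,\ta,\tr$ such that
$|\tk|=\Inst(K)$, $|\ts|=\Inst(S)$, $|\ta|=\Inst({\rm App})$, and $|\tr|$ is either
$\Inst({\rm jT})$ or $\Inst({\rm j4})$.
\end{defin}

We will use Meredith's single axiom for classical logic in $\to,\bot$ \cite{Mer},
$$
\mathit{Mer}=((((p_1\to p_2)\to(p_3\to\bot))\to p_4)\to p_5)\to((p_5\to p_1)\to(p_3\to p_1)).
$$
The scheme $q\to\mathit{Mer}$ is a classical base too, since $\mathit{Mer}$ follows from
two of its instances.

\begin{theo}\label{SEP}
The following logics are separating.
\begin{enumerate}
\item[\rm(a)] Every logic with {\rm(jT)} or {\rm(j4)}, over any classical base, in which
each axiom scheme $A$ has a constant $c$ with $\CS(c)=\Inst(A)$.
\item[\rm(b)] $\LP$ with the total specification over the base $q\to\mathit{Mer}$.
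\end{enumerate}
\end{theo}
\proof (a) For $\ta$ and $\tr$ take constants. In derivations of $K$ and $S$ from (A0),
replace each axiom by the constant of its scheme and Modus ponens by $\cdot$. This gives
closed terms $\tk,\ts$ with $K\in|\tk|$ and $S\in|\ts|$.

Let $A_1,A_2$ be propositional formulas with no common letters, and let $q$ be new. Then
$\Inst(A_1)\rhd\Inst(A_2)$ is empty or equals $\Inst(q\theta)$, where $\theta$ is a most
general unifier of $A_1$ and $A_2\to q$. Hence each of $|\tk|,|\ts|$ has the form
$\Inst(A)$ for a propositional formula $A$, and $A$ is a tautology. It remains to see
that a tautology having $K$ or $S$ as an instance is that formula up to renaming.

The proper generalizations of $K$ are $p$, $p\to q$ and $p\to(q\to r)$, and none is a
tautology. Suppose that $A\sigma=S$ and $\sigma$ is not a renaming on $A$. Then $\sigma$
sends a letter to a compound formula or identifies two letters. In $S$ no compound
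formula occurs twice and no letter occurs four times. So in both cases some letter
occurs in $A$ exactly once. Changing $\sigma$ at this letter, we obtain an instance of
$A$ that is $S$ with one occurrence of a letter replaced by a new letter. None of these
seven formulas is a tautology, so $A$ is not one either.

(b) For a constant $c$, the set $|c|$ consists of all axioms. Every axiom is an
implication, and the antecedent of every axiom outside (A0) is an assertion. Therefore
$|c\cdot c|=\Inst(\mathit{Mer})$. The argument of (a), with $c\cdot c$ in place of a
constant, gives $\tk$ and $\ts$. By Lemma \ref{REC}(3) it suffices to recognize
$\Inst({\rm jT})$ and $\Inst({\rm App})$.

Both sides of an instance of $\mathit{Mer}$ are implications, and the consequents of
(Sum) and (j4) are assertions. Also $u\col Y\ne Y$, which rules out (jT) in the
following statement:
\begin{equation}\label{ONLYAPP}
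\mbox{every axiom } s\col(X\to Y)\to(B\to u\col Y)\mbox{ is an instance of (App).}
\end{equation}
We claim that $B$ is an assertion with body $X$ iff there are $C\in|!c|$ and $B_1,B_3$
such that, for $Y=C\to C$, the formulas
$$
B_1\to(X\to Y),\qquad B_3\to Y,\qquad B_1\to(B\to B_3)
$$
are axioms. For $B=t\col X$ take any $C\in|!c|$, $B_1=c\col(X\to Y)$ and
$B_3=[c\cdot t]\col Y$. Conversely, $C$ is an assertion, so neither $X\to Y$ nor $Y$ is
an instance of $\mathit{Mer}$. Neither of them is an assertion or an implication between
two different assertions. So the first two axioms are instances of (jT), that is,
$B_1=s\col(X\to Y)$ and $B_3=u\col Y$. Now (\ref{ONLYAPP}) gives $B=t\col X$.

Thus the relation $\bd(B)=X$ is recognizable, and hence so is $\Inst({\rm jT})$. By
(\ref{ONLYAPP}), $\Inst({\rm App})$ consists of the axioms $B_1\to(B\to B_3)$ such that
$\bd(B_1)=X\to Y$ and $\bd(B_3)=Y$ for some $X,Y$. It is recognizable too. \qed

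\subsection{Pure schemes}
A formula is {\em pure} if it is built from letters and variables by $\to$, $:$ and
$\cdot$ only, and each occurrence of a letter lies inside an assertion. The next theorem
is the analogue for pure formulas of Hindley's theorem \cite{Hin} on implicational types.

\begin{theo}\label{PURE}
Let $\Lg$ be separating, $A$ pure and $t$ closed. If $\Inst(A)\subseteq|t|$, then
$\Inst(A)=|t'|$ for some closed $t'$.
\end{theo}
\proof By Lemma \ref{REC}(3) it is enough to recognize $\Inst(A)$. Write
$Q(B_1,B_2,B_3)$ for the recognizable relation $B_1\to(B_2\to B_3)\in|\ta|$. Below, an
equation that mentions $\hd(B)$ or $\bd(B)$ includes the statement that $B$ is an
assertion. We have
$$
\begin{array}{rcl}
\hd(B)=\hd(B')&\Leftrightarrow&\exists B_1,B_1',B_3\;(Q(B_1,B,B_3)\wedge Q(B_1',B',B_3)),\\[2pt]
\bd(B)=\bd(B')&\Leftrightarrow&\exists B_1,B_3,B_3'\;(Q(B_1,B,B_3)\wedge Q(B_1,B',B_3')).
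\end{array}
$$
Next, $\hd(B_3)=\hd(B_1)\cdot\hd(B_2)$ holds iff some triple in $Q$ has the same heads
as $B_1,B_2,B_3$. Similarly, $\bd(B_1)=\bd(B_2)\to\bd(B_3)$ holds iff some triple in $Q$
has the same bodies. So these four relations are recognizable.

The relation ``$B$ is an assertion and $\bd(B')=B$'' is recognizable as well. If $\tr$
corresponds to (jT), it is expressed by $\hd(B)=\hd(B)$ and $B'\to B\in|\tr|$. If $\tr$
corresponds to (j4), it says that $B\to B''\in|\tr|$ and $\bd(B'')=\bd(B')$ for some
$B''$.

Introduce unknown assertions $U_s$ for the terms $s$ occurring in $A$ (subterms
included), $V_C$ for the subformulas $C$ of $A$, and $W_C$ for those subformulas that
are assertions. Impose the recognizable conditions
$$
\hd(U_{s\cdot s'})=\hd(U_s)\cdot\hd(U_{s'}),\qquad \bd(V_{C\to E})=\bd(V_C)\to\bd(V_E),
$$
and, for each subformula $C=s\col E$,
$$
\hd(W_C)=\hd(U_s),\qquad \bd(W_C)=\bd(V_E),\qquad \bd(V_C)=W_C .
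$$
Given a solution, put $x\sigma=\hd(U_x)$ and $p\sigma=\bd(V_p)$. By induction,
$\hd(U_s)=s\sigma$, $\bd(V_C)=C\sigma$ and $W_C=C\sigma$. Conversely, each substitution
$\sigma$ gives a solution with these properties.

Since $A$ is pure, it is built by $\to$ from assertions $C$. Hence $B\in\Inst(A)$ iff,
for some solution, $B$ is built in the same way from the corresponding $W_C$. This
condition is recognizable by Lemma \ref{REC}. \qed

\section{Non-axiomatizability}
\begin{theo}\label{MAIN}
Let $\Lg$ be separating.
\begin{enumerate}
\item The set of formulas true in all factive exact models is $\Pi^1_1$-complete. The
same holds for the factive exact models in which each variable justifies at most one
formula.
\item The set of formulas true in all factive exact models with finitely many premises
is $\Pi^0_1$-complete.
\end{enumerate}
In particular, none of these sets is r.e. In each case hardness holds for formulas
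$\neg[\td\cdot x]\col G$, where $\td$ is a fixed closed term and $G$ has no letters or
variables.
\end{theo}

We first simulate rewriting of formulas. A {\em program} consists of a formula $L_0$ and
rules $L_j\Rightarrow R_j$, $j=1,\ldots,m$. All these formulas are built by $\to$ from
$\bot$ and letters $q_0,\ldots,q_k$. A letter of $R_j$ need not occur in $L_j$. Let
$\tau$ range over substitutions for $q_0,\ldots,q_k$. We write $A\leadsto A'$ if
$A=L_j\tau$ and $A'=R_j\tau$ for some $\tau$ and some $j\ge1$. Formulas $L_0\tau$ are
{\em final}. A {\em run} from $A$ is a sequence $A=A_0\leadsto A_1\leadsto\cdots$. It is
{\em successful} if it is infinite or ends in a final formula.

Fix a program. Take new letters $p,z$ and distinct variables $u,v,w$. Let $L_j^z,R_j^z$
be obtained from $L_j,R_j$ by replacing $\bot$ with $z$. Define
$$
\begin{array}{rcl}
G(X)&=&w\col X\to(u\col z\to w\col X),\\[2pt]
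N_0&=&w\col(p\to L_0^z)\to u\col z,\\[2pt]
N_j&=&w\col(p\to L_j^z)\to([u\cdot v]\col G(R_j^z)\to u\col z),\qquad j=1,\ldots,m,\\[2pt]
\Phi&=&N_0\to(N_1\to\cdots\to(N_m\to u\col z)\cdots).
\end{array}
$$
The formula $\Phi\to G(p)$ is pure. Its instances belong to $|\tk\cdot\tk|$, because
$G(p)$ is an instance of $K$. By Theorem \ref{PURE} there is a closed term $\td$ with
\begin{equation}\label{DVALUE}
|\td|=\Inst(\Phi\to G(p)).
\end{equation}

Now that $\td$ is fixed, we may substitute it for $u$. For a formula $A$ and a term $t$
put
$$
G_A=\ti\col A\to(\td\col\bot\to\ti\col A),\qquad O(t,A)=[\td\cdot t]\col G_A .
$$
Let $\Phi(A,\tau,t)$ be the result of the simultaneous substitution $u:=\td$, $w:=\ti$,
$z:=\bot$, $p:=A$, $v:=t$, $q_i:=q_i\tau$ in $\Phi$. This substitution turns $N_0$ and
$N_j$, $j\geq 1$, into
$$
\ti\col(A\to L_0\tau)\to\td\col\bot,\qquad
\ti\col(A\to L_j\tau)\to(O(t,R_j\tau)\to\td\col\bot).
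$$

\begin{lem}\label{STEP}
\begin{enumerate}
\item $F\to G_A\in|\td|$ iff $F=\Phi(A,\tau,t)$ for some $\tau,t$.
\item $\Phi(A,\tau,t)$ follows in propositional logic from $\ti\col(A\to L_0\tau)$. For
each $j\ge1$ it also follows from $\ti\col(A\to L_j\tau)$ together with $O(t,R_j\tau)$.
\item If $\Phi(A,\tau,t)$ is true in an exact model, then $A$ is final, or $O(t,A')$ is
true for some $A'$ with $A\leadsto A'$.
\end{enumerate}
\end{lem}
\proof 1. We have $G(p)\sigma=G_A$ iff $\sigma$ sends $u,w,z,p$ to $\td,\ti,\bot,A$.
Apply (\ref{DVALUE}).

2. The stated assumptions and the instance of the corresponding $N_j$ imply
$\td\col\bot$.

3. All members of $|\td|$ are implications, so $\td\col\bot$ is false. Hence the
instance of some $N_j$ is false. Then $A\to L_j\tau\in|\ti|$, that is, $A=L_j\tau$. If
$j=0$, then $A$ is final. Otherwise $O(t,R_j\tau)$ is true. \qed

\begin{lem}\label{RUN}
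If some $O(t,A)$ or some $\Phi(A,\tau,t)$ is true in a factive exact model, then there
is a successful run from $A$.
\end{lem}
\proof Suppose that $O(t,A)$ is true. By sharpness, $F\to G_A\in|\td|$ for some
$F\in t^*$. By Lemma \ref{STEP}(1), $F=\Phi(A,\tau',t')$, and by factivity $F$ is true.
So the first assumption implies the second. Under the second, Lemma \ref{STEP}(3) shows
that $A$ is final or that the first assumption holds for some $A'$ with $A\leadsto A'$.
Repeating the argument yields the run. \qed

\begin{lem}\label{MODEL}
If there is a successful run from $A$, then $O(x,A)$ is true in a factive exact model in
which each variable justifies at most one formula. If the run is finite, the model can
be chosen with finitely many premises.
\end{lem}
\proof Let the run be $A_0\leadsto A_1\leadsto\cdots$. Let $\tau_n$ witness the step
from $A_n$ or, if $A_n$ is the last formula, the equality $A_n=L_0\tau_n$. Choose
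distinct variables $x_0=x,x_1,\ldots$, and take an exact model whose premises are
$$
x_n\col\Phi(A_n,\tau_n,x_{n+1})
$$
for all positions $n$ of the run. By Lemma \ref{STEP}(1), $G_{A_n}\in(\td\cdot x_n)^*$,
so $O(x_n,A_n)$ is true. Since $G_{A_n}$ and $A_n\to A_n$ are tautologies, we also have
$\Vdash O(x_n,A_n)$ and $\Vdash\ti\col(A_n\to A_n)$ for all positions $n$. By Lemma
\ref{STEP}(2), $\Vdash\Phi(A_n,\tau_n,x_{n+1})$. The model is factive by Lemma
\ref{FACT}. \qed

Programs simulate register machines with random assignment (cf. \cite{AP}). Such a
machine has numbered states and $k$ registers for natural numbers. There are an accepting
and a rejecting state, which have no instructions. In every other state $\ell$ the
machine either increments a register, or tests a register for zero and decrements it if
it is positive, or assigns an arbitrary number to a register.

Put $\bar 0=\bot$, $\overline{n+1}=\bot\to\bar n$, and
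$\langle B_0,\ldots,B_k\rangle=B_0\to(B_1\to\cdots\to B_k)$, bracketed to the right. The
three kinds of instruction for register $i$, with next states $\ell',\ell''$, become the
rules
$$
\begin{array}{lrcl}
\mbox{increment:}&\langle\bar\ell,\ldots,q_i,\ldots\rangle&\Rightarrow&
\langle\bar\ell',\ldots,\bot\to q_i,\ldots\rangle,\\
\mbox{test:}&\langle\bar\ell,\ldots,\bot\to q_i,\ldots\rangle&\Rightarrow&
\langle\bar\ell',\ldots,q_i,\ldots\rangle,\\
&\langle\bar\ell,\ldots,\bot,\ldots\rangle&\Rightarrow&
\langle\bar\ell'',\ldots,\bot,\ldots\rangle,\\
\mbox{assignment:}&\langle\bar\ell,\ldots,q_i,\ldots\rangle&\Rightarrow&
\langle\bar\ell',\ldots,q_0,\ldots\rangle.
\end{array}
$$
Every other register $h$ is represented by $q_h$ on both sides. Let
$L_0=\langle\bar\ell,q_1,\ldots,q_k\rangle$ for the accepting state $\ell$. The formula
$I_n=\langle\bar0,\bar n,\bar0,\ldots,\bar0\rangle$ codes the initial configuration on
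input $n$.

\begin{lem}\label{MACHINE}
There is an infinite run from $I_n$ iff the machine has an infinite computation on $n$.
There is a run from $I_n$ to a final formula iff the machine has an accepting
computation on $n$.
\end{lem}
\proof Coding numbers by numerals turns a computation into a run. In the other
direction, an assignment may put any formula into a register. So define
$\nu(\bot\to B)=\nu(B)+1$, and let $\nu$ be $0$ on all other formulas. Every formula in
a run from $I_n$ has the form $\langle\bar\ell,B_1,\ldots,B_k\rangle$. Map it to the
configuration $(\ell,\nu(B_1),\ldots,\nu(B_k))$. Each application of a rule becomes a
step of the machine, and the formula is final iff $\ell$ is accepting. \qed

We use two facts from recursion theory \cite{Rog}. First, every $\Sigma^1_1$ set has the
form $\{n\mid\exists f\,\forall l\;R(n,f{\upharpoonright}l)\}$, where $R$ is recursive
and $f$ ranges over sequences of natural numbers. Second, there are disjoint r.e. sets
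$X,Y$ such that
\begin{equation}\label{INSEP}
\mbox{every r.e. set $Z$ with $X\subseteq Z$ and $Z\cap Y=\emptyset$ is
$\Sigma^0_1$-complete.}
\end{equation}
Any effectively inseparable pair will do, since such a $Z$ is creative. Let ${\cal P}$
be the program of a deterministic machine that accepts all $n\in X$ and rejects all
$n\in Y$.

\medskip\noindent
{\it Proof of Theorem \ref{MAIN}.} 1. An exact model is given by its premises and its
valuation. By Lemma \ref{SHAPE}, truth and factivity are arithmetical in these data. So
both sets of valid formulas are $\Pi^1_1$.

Take a $\Sigma^1_1$-complete set $W$ in the above form. Consider the machine that, on
input $n$, chooses $f(0),f(1),\ldots$ in turn and rejects as soon as
$R(n,f{\upharpoonright}l)$ fails. It never accepts, and it has an infinite computation
iff $n\in W$. Construct $\td$ for its program. By Lemmas \ref{RUN}, \ref{MODEL} and
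\ref{MACHINE}, for either class of models the formula $\neg O(x,I_n)$ is valid iff
$n\notin W$.

2. To show that $H$ is satisfiable, one gives a finite set of premises and the values of
the letters occurring in them and in $H$. The truth of $H$ and the condition of Lemma
\ref{FACT} are then decidable by Lemma \ref{SHAPE}. So satisfiability is r.e.

Construct $\td$ for ${\cal P}$, and let $Z$ be the set of all $n$ such that $O(x,I_n)$
is true in a factive exact model with finitely many premises. It is r.e. By Lemmas
\ref{RUN}, \ref{MODEL} and \ref{MACHINE}, it contains $X$ and is disjoint from $Y$.
Apply (\ref{INSEP}). \qed

\section{Unification and admissible rules}
A formula $F$ is {\em unifiable} in $\Lg$ if $\Lg\vdash F\sigma$ for some substitution
$\sigma$. A rule $F_1,\ldots,F_n/H$ is {\em admissible} if every substitution that makes
all $F_i$ provable makes $H$ provable. These notions concern only the usual calculus.

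\begin{theo}\label{UNIF}
Let $\Lg$ be separating, with an axiomatically appropriate specification.
\begin{enumerate}
\item There is a closed term $\td$ such that the set
$\{G\mid\Lg\vdash[\td\cdot t]\col G\mbox{ for some }t\}$ is $\Sigma^0_1$-complete.
\item Unifiability in $\Lg$ is $\Sigma^0_1$-complete. This holds already for formulas
with one variable and no letters, and for formulas with one letter and no variables.
\end{enumerate}
\end{theo}
\proof All these sets are r.e. Construct $\td$ for ${\cal P}$. We claim that if there is
a run from $A$ to a final formula, then
\begin{equation}\label{PROV}
\Lg\vdash\Phi(A,\tau,t')\quad\mbox{and}\quad\Lg\vdash O(t,A)\quad\mbox{for some }\tau,t',t.
\end{equation}
Use induction on the length of the run. By Lemma \ref{MZERO}, $\Lg\vdash\ti\col(A\to A)$.
If $A=L_0\tau$, then $\Phi(A,\tau,t')$ is provable for any $t'$ by Lemma \ref{STEP}(2).
Otherwise the run starts with a step $A=L_j\tau\leadsto R_j\tau$. Some $O(t',R_j\tau)$
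is provable by the induction hypothesis, and again $\Phi(A,\tau,t')$ is provable.
Internalization gives $\Lg\vdash t\col\Phi(A,\tau,t')$ for some $t$. Lemmas \ref{MZERO}
and \ref{STEP}(1) give
\begin{equation}\label{DPROV}
\Lg\vdash\td\col(\Phi(A,\tau,t')\to G_A).
\end{equation}
So $\Lg\vdash O(t,A)$ by (App), which proves the claim.

Consider the formulas
$$
O(x,I_n)\qquad\mbox{and}\qquad p\wedge\td\col(p\to G_{I_n}).
$$
Note that $G_{I_n}$ has no letters or variables. If $n\in X$, both formulas are
unifiable by Lemma \ref{MACHINE}, (\ref{PROV}) and (\ref{DPROV}).

Suppose that one of them has a provable instance. This instance is true in $M_0$. In the
first case some $O(t,I_n)$ is true in $M_0$. In the second case the formula substituted
for $p$ is true in $M_0$, and it has the form $\Phi(I_n,\tau,t)$ by Lemma \ref{STEP}(1).
Since $M_0$ is factive and exact, Lemma \ref{RUN} gives a successful run from $I_n$. So
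$n\notin Y$ by Lemma \ref{MACHINE}.

By (\ref{INSEP}), for each of the two families the set of $n$ for which the formula is
unifiable is $\Sigma^0_1$-complete. This proves 2, and the first family also proves 1.
\qed

\begin{cor}\label{ADM}
Under the assumptions of Theorem \ref{UNIF}, admissibility in $\Lg$ is $\Pi^0_1$-hard,
and the admissible rules have no r.e. basis. If in addition $\Lg$ is decidable, as
${\sf JT}$, ${\sf J4}$ and $\LP$ are {\rm\cite{Mkr,Kuz00}}, admissibility is
$\Pi^0_1$-complete.
\end{cor}
\proof $\Lg$ is consistent by Lemma \ref{MZERO}, so $F/\bot$ is admissible iff $F$ is
not unifiable. The rules derivable from an r.e. basis form an r.e. set, which cannot be
$\Pi^0_1$-hard. For decidable $\Lg$ the definition of admissibility is $\Pi^0_1$. \qed

\section{Weaker requirements on models}\label{WEAK}
Theorem \ref{MAIN} depends on the combination of its conditions. First we drop
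factivity. If $\Lg$ has neither (jT) nor (jD), every exact model is a model of $\Lg$.

\begin{theo}
The set of formulas true in all exact models is decidable.
\end{theo}
\proof Let $H$ be true in an exact model $M$. For each subformula $t\col F$ of $H$ that
is true in $M$, choose a shape and a solution as in Lemma \ref{SHAPE}, using disjoint
sets of unknowns. Let $\theta$ be a most general solution of all these equations. Regard
the unknowns that remain in it as letters and variables not occurring in $H$. The chosen
solution is then $\theta\sigma$, where $\sigma$ fixes the letters and variables of $H$.

Let $M'$ be the exact model with the premises $x\col X_o\theta$, one for each leaf $o$
that is a variable $x$. Give the letters of $H$ their values in $M$, and make the other
letters false. The chosen assertions are true in $M'$ by Lemma \ref{SHAPE}. Induction on
the terms $t$ occurring in $H$ shows that $F\in t^*$ in $M'$ implies $F\sigma\in t^*$ in
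$M$. Here we use that $\CS$ is schematic and that $t\sigma=t$. So the assertions in $H$
that are false in $M$ remain false in $M'$, and $H$ is true in $M'$.

Up to renaming, $M'$ belongs to a finite list computable from $H$. Truth in the models
of this list is decidable by Lemma \ref{SHAPE}. Hence satisfiability is decidable, and
so is validity. \qed

Next we keep sharpness, and factivity if $\Lg$ has (jT), but drop the other exactness
conditions. Let $\Lg^{\rm sh}$ be $\Lg$ with the additional rule of proof
$$
\frac{s\col(p\to G)\to(t\col p\to H)}{[s\cdot t]\col G\to H}\qquad
(p\mbox{ does not occur in }G,H).
$$

\begin{theo}
$\Lg^{\rm sh}$ is sound and complete for the sharp models of $\Lg$.
\end{theo}
\proof Suppose that the conclusion of the rule fails in a sharp model $M$ of $\Lg$.
Choose $F\in t^*$ with $F\to G\in s^*$. Let $\sigma$ fix all variables and the letters
of $G,H$, send $p$ to $F$, and map the remaining letters onto the set of all letters.
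Define a basic model $M'$ by declaring a formula $E$ true iff $E\sigma$ is true in $M$.
It is a model of $\Lg$, because $\Lg$ is closed under substitution. It is sharp, because
$\sigma$ fixes terms and maps $\Fm$ onto $\Fm$. The premise of the rule fails in $M'$.
This proves soundness.

Let $\Lg^{\rm sh}\not\vdash E$. Starting from $\{\neg E\}$, go through all formulas and
add each formula or its negation, keeping the current finite set $\Gamma$ consistent in
$\Lg^{\rm sh}$. After adding a formula $[s\cdot t]\col G$, also add $s\col(p\to G)$ and
$t\col p$, where $p$ does not occur in $\Gamma$. This preserves consistency, by the rule
with $H=\neg\bigwedge\Gamma$. The union of these sets is the set of true formulas of a
sharp model of $\Lg$ that refutes $E$. \qed

Finally, we may drop sharpness. The models of $\Lg$ that satisfy the other three
exactness conditions are defined by a recursive set of additional axioms:
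$\neg c\col F$ for $F\notin\CS(c)$, \ $[s+t]\col F\to s\col F\vee t\col F$, \
$!t\col(t\col F)\to t\col F$, and $\neg\,!t\col G$ for $G$ not of the form $t\col F$.
These axioms are complete for that class by the completeness of classical propositional
logic.

\medskip
{\bf Comment.} In \cite{Kru17} a formula is valid when all its translations by
substitutions are true. Theorem \ref{MAIN} also holds if we require all substitution
instances to be true. The upper bounds are unchanged, and Lemma \ref{RUN} allows any
term in place of $x$.

Two cases are not settled here. One is the total specification over an arbitrary
classical base. Achilleos \cite{Ach} removed schematic injectivity from the lower
complexity bounds for derivability, but our construction needs the precise value of a
closed term. The other is unifiability in the logics ${\sf J}$ and ${\sf JD}$. They lack
both (jT) and (j4), which we used in Theorem \ref{PURE} to compare an assertion with the
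body of another one.

\end{document}
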